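# THE MODULUS OF WEAK SHARPNESS AND FINITE CONVERGENCE FOR MONOTONE MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak sharpness of a mixed variational inequality is measured by a modulus which varies from one solution to another. We study this function for monotone hemicontinuous problems in Hilbert spaces. It is constant unless the solution set lies in a closed hyperplane. In that case, we prove that the possible moduli are exactly the nonnegative upper semicontinuous concave functions. We also determine the solution sets for which weak sharpness forces finite convergence of the proximal point method with vanishing errors and parameters bounded away from zero. For continuous mappings, they are the sums of a compact convex set and a closed convex cone. Finally, we show that, when the other data are fixed, the worst-case number of exact proximal steps is logarithmic in the smallest modulus, and we find the asymptotically exact constant.

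**Keywords.** Concave functions; Finite convergence; Mixed variational inequalities; Motzkin decomposition; Proximal point method; Weak sharpness.

**2020 Mathematics Subject Classification.** 49J40, 47H05, 52A07, 90C33.

## 1. INTRODUCTION

Weak sharp minima were studied by Ferris [9] and by Burke and Ferris [4], who showed that they lead to finite convergence of optimization algorithms. The corresponding notion for variational inequalities is due to Patriksson [20] and was developed by Marcotte and Zhu [16]. Finite convergence of the proximal point method under this assumption was obtained by Xiu and Zhang [24], Matsushita and Xu [17], and Al-Homidan, Ansari and Nguyen [1]. The last paper bounds the number of exact steps by $1+D^2/(\lambda m)^2$. Here $D$ is the initial distance to the solution set, $\lambda$ is a lower bound for the proximal parameters, and $m$ is a sharpness constant common to all solutions.

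For mixed variational inequalities (MVIs) and equilibrium problems, such a common constant is usually part of the definition (see, e.g., [7, 14, 23]). The definition of Nguyen and Qin [19] is different. They attach a number $\alpha(z)$ to each solution $z$, and weak sharpness means that all these numbers are positive. Accordingly, their finite convergence theorem for the inexact proximal point method needs one of six additional hypotheses. Each of them restricts the iterates or requires the mapping to be constant on the solution set.

In this paper, we ask which functions $\alpha$ can occur for monotone hemicontinuous MVIs, and what their variation means for finite convergence. The function is constant unless the solution set lies in a closed hyperplane. In that case, the possible moduli are exactly the nonnegative upper semicontinuous concave functions (Theorem 3.1). We then characterize the subsets of a hyperplane on which weak sharpness always provides a common constant. They are also the sets for which the six hypotheses can be omitted (Theorem 3.2). Hemicontinuous, continuous and Lipschitz mappings give three different classes of sets.

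The variation of $\alpha$ also changes the complexity of the exact method. Suppose that $\alpha\ge m>0$ and that one solution within distance $R$ of the starting point has modulus at least $A$. We prove that, for fixed $\lambda$, $R$ and $A$, the worst-case number of steps is
$$(1+o(1))\,\frac{\ln (A/m)}{\ln(1+\lambda A/R)}\qquad\text{as } m\to0 .$$
We also determine this number up to an absolute factor for all $0<m\le A$ and $\lambda,R>0$ (Theorem 3.3 and Corollary 3.2).

Section 2 fixes the setting and records some elementary estimates. Section 3 contains the three theorems, together with examples.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space and let $S\subset H$ be nonempty, closed and convex. We write $d(x,S)$ for the distance to $S$ and $P_S$ for the projection onto $S$. The tangent and normal cones are $T_S$ and $N_S$, and $C^\circ$ is the polar of a cone $C$. The support function and the recession cone of $S$ are
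$$\sigma_S(u):=\sup_{y\in S}\langle u,y\rangle,\qquad 0^+S:=\{c\in H: S+c\subset S\}.$$
The closure of $\operatorname{dom}\sigma_S$ is $(0^+S)^\circ$. A concave function which is bounded below on a half-line is nondecreasing along it. Hence every concave $a:S\to\mathbb R_+$ satisfies
$$a(y+c)\ge a(y),\qquad \forall y\in S,\ c\in 0^+S. \tag{2.1}$$
We refer to [2, 21] for standard facts of convex analysis.

Let $X\subset H$ be closed and convex, let $\theta:H\to\mathbb R$ be convex and continuous, and let $F:X\to H$. Put
$$\phi(x,y):=\langle F(x),y-x\rangle+\theta(y)-\theta(x),\qquad x,y\in X.$$
The MVI asks for $z\in X$ such that $\phi(z,x)\ge0$ for all $x\in X$. Its solution set is denoted by $X^*$.

**Definition 2.1.** We call this problem a *monotone MVI* if $\emptyset\ne X^*\neq X$ and $F$ is

(i) monotone: $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in X$;

(ii) hemicontinuous: its restriction to each segment of $X$ is continuous into the weak topology.

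Unless stated otherwise, all problems below are monotone MVIs. By Minty's lemma, $X^*$ is then closed and convex. Monotonicity can be written as
$$\phi(x,y)+\phi(y,x)\le0,\qquad\forall x,y\in X. \tag{2.2}$$

**Definition 2.2** ([19]). The *modulus* of the MVI is the function $\alpha:X^*\to\mathbb R_+$ given by
$$\alpha(z):=\inf\left\{\frac{\phi(z,x)}{d(x,X^*)}:x\in X\setminus X^*\right\}.$$
The set $X^*$ is *weakly sharp* if $\alpha(z)>0$ for every $z\in X^*$.

By [19, Corollary 3.1], this is equivalent to the original requirement
$$-F(z)\in\operatorname{int}\bigcap_{y\in X^*}\big(\partial\theta(y)+[T_X(y)\cap N_{X^*}(y)]^\circ\big),\qquad\forall z\in X^*.$$
We only use Definition 2.2. The condition with a common constant (see [19, Corollary 3.2]) is that, for some $m>0$,
$$\phi(P_{X^*}(x),x)\ge m\,d(x,X^*),\qquad\forall x\in X. \tag{2.3}$$

Given $x_1\in H$, parameters $\lambda_k>0$ and errors $e_k\in H$, the proximal point method defines $x_{k+1}\in X$ by
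$$\phi(x_{k+1},x)+\lambda_k^{-1}\langle x_{k+1}-x_k+e_k,\,x-x_{k+1}\rangle\ge0,\qquad\forall x\in X. \tag{2.4}$$
This point exists and is unique (see [3, 6]). The method is *exact* if $e_k=0$ for all $k$. We say that $\{x_k\}$ *terminates* if $x_k\in X^*$ for all sufficiently large $k$.

**Proposition 2.1.** *Let $y,z\in X^*$ and $x\in X$, and let $\{x_k\}$ satisfy (2.4).*

(i) *One has $\phi(y,z)=0$ and $\phi(y,x)=\langle F(y),x-z\rangle+\theta(x)-\theta(z)$.*

(ii) *One has $|\alpha(y)-\alpha(z)|\le\|F(y)-F(z)\|$. If $X^*$ lies in no closed hyperplane, then $F$ and $\alpha$ are constant on $X^*$.*

(iii) *For every $k$,*
$$\langle x_k-e_k-x_{k+1},x_{k+1}-y\rangle\ge\lambda_k\phi(y,x_{k+1})\ge\lambda_k\alpha(y)\,d(x_{k+1},X^*). \tag{2.5}$$

(iv) *If (2.3) holds and $x_{k+1}\notin X^*$, then $d(x_{k+1},X^*)\le d(x_k,X^*)+\|e_k\|-\lambda_km$.*

*Proof.* (i) The numbers $\phi(y,z)$ and $\phi(z,y)$ are nonnegative, so they vanish by (2.2). Now subtract $\phi(y,z)$ from $\phi(y,x)$.

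(ii) By (i), $\phi(y,x)-\phi(z,x)=\langle F(y)-F(z),x-w\rangle$ for every $w\in X^*$. The choice $w=P_{X^*}(x)$ gives the estimate. Taking $x\in X^*$ shows that $F(y)-F(z)$ is orthogonal to $X^*-X^*$, which gives the second assertion.

(iii) Take $x=y$ in (2.4) and use (2.2).

(iv) Let $y=P_{X^*}(x_{k+1})$ and $v=(x_{k+1}-y)/\|x_{k+1}-y\|\in N_{X^*}(y)$. By (2.3) and (2.5),
$$d(x_k,X^*)\ge\langle x_k-y,v\rangle\ge d(x_{k+1},X^*)+\lambda_km-\|e_k\|. \qquad\square$$

## 3. MAIN RESULTS

We begin with a weakly sharp problem which has no common constant.

**Example 3.1.** Let $X=\{x\in\mathbb R^3_+:x_1x_2\ge1\}$, $F(x)=(-x_3,0,x_1)$ and $\theta=0$. The mapping $F$ is linear and skew, hence monotone. If $z\in X$ and $z_3=0$, then $\phi(z,x)=z_1x_3$. By Proposition 2.1(i), $X^*=\{z\in X:z_3=0\}$. Thus $\alpha(z)=z_1>0$ on $X^*$, while (2.3) fails for every $m>0$.

We now describe all moduli. By Proposition 2.1(ii), only solution sets contained in a closed hyperplane need to be considered.

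**Theorem 3.1.** *Let $S$ be a nonempty closed convex subset of a closed hyperplane of $H$, and let $a:S\to\mathbb R_+$. Then (a) and (b) are equivalent.*

(a) *There is a monotone MVI with solution set $S$ and modulus $a$.*

(b) *The function $a$ is concave and upper semicontinuous.*

*The equivalence also holds if $F$ in (a) and $a$ in (b) are both required to be continuous, or both required to be Lipschitz. In each case one can take $\theta=0$ and $F$ norm-continuous on segments.*

*Proof.* (a) ⇒ (b): We use Minty's device of moving along a segment. Fix $x\in X$. For $z\in S$ and $t\in(0,1]$, put $x_t=z+t(x-z)$. For $y\in S$, Proposition 2.1(i) turns the inequality $\phi(y,x_t)\le-\phi(x_t,y)$ into
$$t\langle F(y),x-z\rangle\le\langle F(x_t),x_t-y\rangle+\theta(z)-\theta(y).$$
Using Proposition 2.1(i) again, we get $\phi(y,x)\le g_{z,t}(y)$, where
$$g_{z,t}(y):=\theta(x)-\theta(z)+\frac1t\big(\langle F(x_t),x_t-y\rangle+\theta(z)-\theta(y)\big).$$
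Each $g_{z,t}$ is continuous and concave. By hemicontinuity,
$$g_{z,t}(z)=\theta(x)-\theta(z)+\langle F(x_t),x-z\rangle\to\phi(z,x)\qquad\text{as }t\to0.$$
Hence $\phi(\cdot,x)=\inf_{z,t}g_{z,t}$ on $S$. It follows that $\alpha$ is an infimum of continuous concave functions, which proves (b). By Proposition 2.1(ii), $\alpha$ is continuous or Lipschitz whenever $F$ is.

(b) ⇒ (a): After a translation, write $H=H_0\times\mathbb R$, where $H_0$ is the hyperplane, and identify $S\subset H_0$ with $S\times\{0\}$. Let $X=S\times\mathbb R_+$ and $\theta=0$.

For $(p,s)\in X$, let $\pi=\pi(p,s)$ be the unique minimizer of $\frac12\|y-p\|^2-s\,a(y)$ over $y\in S$. This is a proximal point in the sense of Moreau [18]. It satisfies $\pi(p,0)=p$ and
$$\langle p-\pi,y-\pi\rangle+s\,(a(y)-a(\pi))\le0,\qquad\forall y\in S. \tag{3.1}$$
Define
$$F(p,s):=\big(p-\pi(p,s),\ a(\pi(p,s))+s\big).$$

Let $\pi'=\pi(p',s')$. Adding (3.1) with $y=\pi'$ to the symmetric inequality, we obtain
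$$\|\pi-\pi'\|^2\le\langle p-p',\pi-\pi'\rangle+(s-s')(a(\pi)-a(\pi')). \tag{3.2}$$
Therefore
$$\langle F(p,s)-F(p',s'),(p-p',s-s')\rangle\ge\|(p-p')-(\pi-\pi')\|^2+(s-s')^2,$$
and $F$ is monotone.

Next we check regularity. The function $a$ has a continuous affine majorant, so $0\le a(y)\le c(1+\|y\|)$ for some $c$. With $\Delta=\|\pi-\pi'\|$, (3.2) gives
$$\Delta^2\le\|p-p'\|\Delta+c\,|s-s'|\,(1+\|\pi\|+\Delta).$$
Thus $\pi$ is continuous, and so is $F$ if $a$ is continuous. If $a$ is $M$-Lipschitz, then (3.2) gives $\Delta\le\|p-p'\|+M|s-s'|$, and $F$ is Lipschitz.

In the general case, let $(p_n,s_n)\to(p,s)$ within a segment of $X$, and put $\pi_n=\pi(p_n,s_n)$. Upper semicontinuity gives $\limsup a(\pi_n)\le a(\pi)$. If $s>0$, then (3.1) gives
$$s_n(a(\pi)-a(\pi_n))\le\langle p_n-\pi_n,\pi_n-\pi\rangle\to0.$$
If $s=0$, we use the inequality $a(\pi_n)\ge a(p_n)$, which follows from the definition of $\pi_n$. A finite concave function on a segment is lower semicontinuous, so $\liminf a(p_n)\ge a(p)=a(\pi)$. In both cases $a(\pi_n)\to a(\pi)$. Hence $F$ is norm-continuous on segments.

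Finally, $\phi((z,0),(p,s))=a(z)s\ge0$ for $z\in S$, while $\phi((p,s),(p,0))\le-s^2<0$ for $s>0$. Thus $X^*=S$. Since $d((p,s),S)=s$, the modulus is $a$. $\square$

**Corollary 3.1.** *Suppose that $H$ is finite dimensional and $X^*$ contains no line. Then $X^*$ is weakly sharp if and only if $\alpha$ is positive at every extreme point of $X^*$.*

*Proof.* By [21, Theorem 18.5], each point of $X^*$ is the sum of a convex combination of extreme points and a vector of $0^+X^*$. Apply (2.1) and the concavity of $\alpha$. $\square$

**Remark 3.1.** Pseudomonotonicity would not suffice in Theorem 3.1. For any positive function $a$, the mapping $F(p,s)=(0,a(p))$ is pseudomonotone on $S\times\mathbb R_+$. With $\theta=0$, it has solution set $S$ and modulus $a$.

Theorem 3.1 reduces the existence of a common constant to a question about concave functions. For a nonempty closed convex set $S$ with recession cone $C$, consider the following conditions.

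- $(G_1)$ $S=K+C$, where $K$ is the convex hull of a finite set.
- $(G_2)$ $S=K+C$, where $K$ is convex and norm-compact.
- $(G_3)$ Each functional $\langle u,\cdot\rangle$ with $u\in C^\circ$ attains its maximum on $S$, and $\sigma_S$ is weakly sequentially continuous on $C^\circ$.

Sets satisfying $(G_2)$ are called Motzkin decomposable [12]. Let $\mathcal A_1(S)\supset\mathcal A_2(S)\supset\mathcal A_3(S)$ consist of the concave functions $S\to(0,\infty)$ which are upper semicontinuous, continuous and Lipschitz, respectively.

**Lemma 3.1.** *Let $i\in\{1,2,3\}$. Every function in $\mathcal A_i(S)$ has a positive infimum if and only if $S$ satisfies $(G_i)$.*

The sufficiency of $(G_1)$ and $(G_2)$ is classical (cf. [21, Section 32]). The related local problem of automatic continuity of concave functions is treated in [8, 10, 13].

*Proof.* *Sufficiency.* Under $(G_1)$ or $(G_2)$, (2.1) gives $\inf_Sa=\inf_Ka$. This infimum is attained, at a vertex if $i=1$ and by compactness if $i=2$. Hence it is positive.

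Assume $(G_3)$. Suppose that $a\in\mathcal A_3(S)$ is $M$-Lipschitz and $a(z_n)\to0$. The function $x\mapsto\sup_{y\in S}(a(y)-M\|x-y\|)$ is a concave $M$-Lipschitz extension of $a$ to $H$. Let $-u_n$ be a supergradient of it at $z_n$. Then $\|u_n\|\le M$ and
$$0<a(y)\le a(z_n)+\langle u_n,z_n-y\rangle,\qquad\forall y\in S.$$
Thus $u_n\in\operatorname{dom}\sigma_S\subset C^\circ$ and $a(y)\le a(z_n)+\sigma_S(u_n)-\langle u_n,y\rangle$. Along a subsequence, $u_n\rightharpoonup u\in C^\circ$, so $a(y)\le\sigma_S(u)-\langle u,y\rangle$ on $S$. At a maximizer of $\langle u,\cdot\rangle$, this contradicts $a>0$.

*Necessity.* Given $u_n\in\operatorname{dom}\sigma_S$, define on $S$
$$h_n(y):=\sigma_S(u_n)-\langle u_n,y\rangle\ge0,\qquad a(y):=\inf_n\Big(h_n(y)+\frac1n\Big). \tag{3.3}$$
The function $a$ is concave and upper semicontinuous, and $\inf_Sa=0$. It is positive at each $y$ with $\liminf h_n(y)>0$. It is Lipschitz if $\{u_n\}$ is bounded. Assume now that every function in $\mathcal A_i(S)$ has a positive infimum.

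*Case $i=3$.* Let $u_n\in\operatorname{dom}\sigma_S$ and $u_n\rightharpoonup u$. By (3.3), there is $y\in S$ with $\liminf h_n(y)=0$. Hence
$$\sigma_S(u)\le\liminf\sigma_S(u_n)=\langle u,y\rangle\le\sigma_S(u).$$
So $\sigma_S(u)$ is finite and attained. Applying this to all subsequences, we get $\sigma_S(u_n)\to\sigma_S(u)$. Since $\operatorname{dom}\sigma_S$ is dense in $C^\circ$, $(G_3)$ follows.

*Case $i=2$.* Let $L=C\cap(-C)$. Then $S=(S\cap L^\perp)+L$, and our assumption passes to $S\cap L^\perp$ by composition with $P_{L^\perp}$. We may therefore suppose that $L=\{0\}$. By the previous case, $\sigma_S$ is finite on $C^\circ$.

Call an increasing sequence of nonempty bounded closed convex sets $U_n\subset S$ an *exhaustion* if every point of $S$ has a relative neighborhood contained in some $U_n$. We claim that, for every exhaustion,
$$S=U_n+C\quad\text{for some }n. \tag{3.4}$$
Suppose not. Since $U_n$ is weakly compact, $U_n+C$ is a closed convex proper subset of $S$. Separation gives $u_n\in C^\circ$ with $\sigma_{U_n}(u_n)<\sigma_S(u_n)<\infty$. After scaling, $h_n\ge n$ on $U_n$. The function $a$ in (3.3) is then locally a minimum of finitely many positive continuous functions. So $a\in\mathcal A_2(S)$, a contradiction.

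Exhausting $S$ by its intersections with balls, we find a weakly compact $U\subset S$ with $S=U+C$. Order $S$ by setting $y\preceq x$ if $x-y\in C$. For a chain $\{y_\iota\}$ in $S$, the sets $U\cap(y_\iota-C)$ are nonempty, nested and weakly compact. Hence the chain has a lower bound. By Zorn's lemma, $S=E+C$, where $E$ is the set of minimal points of $S$. Moreover, $E\subset W$ whenever $W\subset S$ and $S=W+C$. In particular, $E$ is bounded.

Suppose that $E$ is not relatively compact. Then there are $z_j\in E$, $z\in S$ and $\delta>0$ with $z_j\rightharpoonup z$ and $\|z_j-z\|^2>\delta$ for all $j$. Put
$$U_n=\{y\in S:\ \|y-z\|\le n,\ \ \langle y-z,z_j-z\rangle\le\delta\ \ \forall j\ge n\}.$$
These sets form an exhaustion, because $\{z_j-z\}$ is bounded and weakly null. By (3.4), $E\subset U_n$ for some $n$. This is impossible, since $z_n\notin U_n$. Thus $K=\overline{\operatorname{conv}}\,E$ is compact, and $S=K+C$.

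*Case $i=1$.* By the previous case, $S=K+C$ with $K$ compact. We argue as in the construction of the Šilov boundary. Consider the compact subsets of $K$ which, for every $u\in C^\circ$, contain a maximizer of $\langle u,\cdot\rangle$ over $S$. This family contains $K$ and is closed under intersections of chains. Hence it has a minimal member $Z$. The closed convex sets $\overline{\operatorname{conv}}\,Z+C$ and $S$ have the same support function, so they coincide.

Suppose that $Z$ is infinite. Then it contains pairwise disjoint nonempty relatively open sets $O_1,O_2,\dots$. By minimality, there are $u_n\in C^\circ$ with $h_n>0$ on the compact set $Z\setminus O_n$. After scaling, $h_n\ge1$ there. For $n\ne l$, we get $h_n+h_l\ge1$ on $Z$, and hence on $S$. Therefore $\liminf h_n\ge1/2$ on $S$. Then (3.3) gives a function in $\mathcal A_1(S)$ with infimum zero, a contradiction. So $Z$ is finite and $(G_1)$ holds. $\square$

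Let $\mathcal P_1(S)$ be the class of monotone MVIs in $H$ whose solution set equals $S$ and is weakly sharp. Let $\mathcal P_2(S)$ and $\mathcal P_3(S)$ be the subclasses in which $F$ is continuous and Lipschitz on $X$, respectively.

**Theorem 3.2.** *Let $S$ be a nonempty closed convex subset of a closed hyperplane of $H$, and let $i\in\{1,2,3\}$. Then (a)–(e) are equivalent.*

(a) *$S$ satisfies $(G_i)$.*

(b) *Every problem in $\mathcal P_i(S)$ satisfies $\inf_S\alpha>0$.*

(c) *Every problem in $\mathcal P_i(S)$ satisfies (2.3) for some $m>0$.*

(d) *For every problem in $\mathcal P_i(S)$, every sequence (2.4) with $\liminf\lambda_k>0$ and $\|e_k\|\to0$ terminates.*

(e) *Statement (d) holds for the sequences which also satisfy $\lambda_k\equiv1$, $\|x_{k+1}-x_k\|\to0$ and $d(x_k,S)\to0$.*

*Proof.* (a) ⇒ (b): By Theorem 3.1, $\alpha\in\mathcal A_i(S)$. Apply Lemma 3.1.

(b) ⇒ (c): Take $m=\inf_S\alpha$.

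(c) ⇒ (d): There is $\delta>0$ with $\lambda_km-\|e_k\|\ge\delta$ for large $k$. For such $k$, Proposition 2.1(iv) gives $d(x_{k+1},S)\le\max\{0,d(x_k,S)-\delta\}$. Hence the sequence terminates.

(d) ⇒ (e): This is immediate.

(e) ⇒ (a): Suppose that $(G_i)$ fails. By Lemma 3.1, there are $a\in\mathcal A_i(S)$ and $p_n\in S$ with $a(p_n)\to0$. Take the problem constructed from $a$ in Theorem 3.1. It belongs to $\mathcal P_i(S)$. Put $z_n=(p_n,0)$, so that $\|F(z_n)\|=a(p_n)$. By continuity on segments, there are points $y_n=(p_n,s_n)$ with
$$0<s_n<1/n,\qquad \|F(y_n)\|\le a(p_n)+1/n.$$

Form $\{x_k\}$ by concatenating finite blocks. The $n$th block consists of $y_n$, followed by points of the segment $[z_n,z_{n+1}]$ which run from $z_n$ to $z_{n+1}$ in steps of length at most $1/n$. Then $\|x_{k+1}-x_k\|\to0$ and $d(x_k,S)\to0$.

Let $v_k=F(x_k)$ if $x_k\notin S$, and $v_k=0$ otherwise. Put $\lambda_k=1$ and $e_k=x_k-x_{k+1}-v_{k+1}$, so that $\|e_k\|\to0$. Inequality (2.4) becomes
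$$\langle F(x_{k+1})-v_{k+1},x-x_{k+1}\rangle\ge0,\qquad\forall x\in X,$$
which holds by the choice of $v_{k+1}$. But $x_k\notin S$ for infinitely many $k$, so (e) fails. $\square$

The three classes of sets are different. In the next example, each set is placed in a hyperplane by adding one coordinate.

**Example 3.2.** (i) Every nonempty polyhedron in $\mathbb R^n$ satisfies $(G_1)$. A closed disc satisfies $(G_2)$ but not $(G_1)$.

(ii) On $D=\{(s,t):t^4\le s\le1\}$, let $g(s,t)=t^2/s$, with $g(0,0)=0$. This function is finite, convex, lower semicontinuous and unbounded. Its epigraph $S$ has a vertical ray as its recession cone, so $S$ fails $(G_2)$.

However, $S$ satisfies $(G_3)$. Indeed, let $a\in\mathcal A_3(S)$ and let $(p_n,r_n)\in S$ be a minimizing sequence for $a$ with $p_n\to p\in D$. Put $r_n'=\max\{r_n,g(p)\}$. Lower semicontinuity gives $r_n'-r_n\to0$. Hence, by (2.1),
$$a(p_n,r_n)\ge a(p,r_n')-o(1)\ge a(p,g(p))-o(1).$$
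So $\inf_Sa>0$, and Lemma 3.1 applies.

(iii) The set $\{(t,s):s\ge t^2\}$ fails $(G_3)$, since $(1,0)\in C^\circ$ and $\sigma_S(1,0)=\infty$. The closed unit ball of an infinite dimensional Hilbert space also fails $(G_3)$, since the norm is not weakly sequentially continuous.

**Remark 3.2.** Theorem 3.2(ii) of [19] assumes that $H$ is finite dimensional, $F$ is continuous on $X^*$ and $\{P_{X^*}(x_k)\}$ is bounded. The ball, the disc and the parabolic region show, respectively, that none of these assumptions can be deleted. On the other hand, under the appropriate condition $(G_i)$, no hypothesis on the iterates is needed.

In the arXiv version of [1], a common constant is stated to follow from weak sharpness, and Theorem 4.4 there relies on this. Example 3.1 and Theorem 3.2 show that the common constant has to be assumed in that result.

We turn to the exact method. Here neither the shape of $X^*$ nor the continuity of $F$ on $X^*$, which is assumed in [19, Corollary 3.4], plays a role.

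**Theorem 3.3.** *Let the solution set of a monotone MVI be weakly sharp, and let $\{x_k\}$ be generated by the exact method with $\lambda_k\ge\lambda>0$. Then $x_k$ is eventually equal to a point $\bar x\in X^*$.*

*Let $N$ be the number of indices $k$ with $x_k\notin X^*$. Let $R>0$ and $0<m\le A$, and put $q=\lambda A/R$. Suppose that some $z\in X^*$ satisfies $\|x_1-z\|\le R$ and $\alpha(z)\ge A$. Suppose also that either $\alpha(\bar x)\ge m$ or (2.3) holds with this $m$. Then*
$$N\le3+\frac{1+\ln(A/m)}{\ln(1+q/2)}. \tag{3.5}$$
*Moreover, for each $\varepsilon\in(0,1)$, there is a number $c(q,\varepsilon)$, depending only on $q$ and $\varepsilon$, such that*
$$N\le\frac{\ln(A/m)}{\ln(1+(1-\varepsilon)q)}+c(q,\varepsilon). \tag{3.6}$$

*Proof.* *Step 1: termination.* Write $d_k=d(x_k,X^*)$. By (2.5),
$$\|x_k-y\|^2-\|x_{k+1}-y\|^2\ge2\lambda\alpha(y)d_{k+1},\qquad\forall y\in X^*. \tag{3.7}$$
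Thus $\{x_k\}$ is Fejér monotone with respect to $X^*$, and $\sum d_k<\infty$. Taking $y=P_{X^*}(x_k)$ shows that $\|x_l-x_k\|\le2d_k$ for $l\ge k$. Hence $x_k$ converges strongly to some $\bar x\in X^*$, and
$$r_k:=\|x_k-\bar x\|\le2d_k.$$
The sequence is also constant once it enters $X^*$.

If $x_{k+1}\notin X^*$, then (2.5) with $y=\bar x$ gives
$$(r_k-r_{k+1})r_{k+1}\ge\lambda\alpha(\bar x)d_{k+1}\ge\tfrac12\lambda\alpha(\bar x)r_{k+1}.$$
So $r_k-r_{k+1}\ge\lambda\alpha(\bar x)/2$, and $N$ is finite. Furthermore,
$$d_j\ge(N-j)\lambda m/4,\qquad 1\le j\le N. \tag{3.8}$$
This follows from the last estimate if $\alpha(\bar x)\ge m$, and from Proposition 2.1(iv) if (2.3) holds.

*Step 2: proof of (3.5).* Put
$$V_k:=\frac{\|x_k-z\|^2-\|\bar x-z\|^2}{2R}.$$
Since $\|\bar x-z\|\le\|x_k-z\|\le R$, we have $0\le V_k\le R/2$ and $V_k\le r_k\le2d_k$. By (3.7),
$$V_k-V_{k+1}\ge q\,d_{k+1}\ge\tfrac q2V_{k+1}. \tag{3.9}$$
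Let $n=1+\lceil2/q\rceil$, so that $n(n-1)\ge4/q^2$. We may assume that $N>n$. By (3.8) and (3.9),
$$V_{N-n}\ge q\sum_{j=N-n+1}^Nd_j\ge\frac{q\lambda m\,n(n-1)}8\ge\frac R2\cdot\frac mA. \tag{3.10}$$
On the other hand, (3.9) gives $V_{N-n}\le\frac R2(1+q/2)^{-(N-n-1)}$. Since
$$n+1\le3+\frac2q\le3+\frac1{\ln(1+q/2)},$$
we obtain (3.5).

*Step 3: exceptional indices.* Call $k$ *exceptional* if $d_k<(1-\varepsilon)V_k$. Let $J$ be the least positive integer with $(1+q/2)^{-J}\le\varepsilon/8$. We show that there are at most
$$B:=J\,(1+256/\varepsilon^2)$$
exceptional indices. The count uses a norm-reduction step of the kind found in Gilbert's algorithm [11].

Translate so that $\bar x=0$. Then $\|z\|\le R$. For exceptional $k$, put $w_k=x_k/V_k$. We have $r_k\le2d_k\le2V_k$, so $\|w_k\|\le2$. Fejér monotonicity gives $\|y\|\le\|x_k-y\|$, that is, $\langle x_k,y\rangle\le r_k^2/2$, for all $y\in X^*$. Also, $2RV_k=r_k^2-2\langle x_k,z\rangle$. Therefore
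$$\langle w_k,y\rangle\le2V_k\quad\forall y\in X^*,\qquad\quad \langle w_k,-z\rangle\ge R-2V_k. \tag{3.11}$$

Let $k$ be exceptional, and let $w$ be a convex combination of vectors $w_l$ with exceptional $l\ge k+J$. For these $l$, (3.9) gives $2V_l\le\varepsilon V_k/4\le\varepsilon R/8$. By (3.11),
$$\|w\|\ge1-\varepsilon/8,\qquad\langle w,P_{X^*}(x_k)\rangle\le\varepsilon V_k/4.$$
Hence $\langle w,x_k\rangle\le\|w\|d_k+\varepsilon V_k/4$, and so $\langle w,w_k\rangle\le(1-\varepsilon)\|w\|+\varepsilon/4$. It follows that
$$\langle w,w-w_k\rangle\ge\|w\|\,(\|w\|-1+\varepsilon)-\frac\varepsilon4\ge\frac78\cdot\frac{7\varepsilon}8-\frac\varepsilon4\ge\frac\varepsilon2 .$$
Take $t=\varepsilon/32$. Since $\|w-w_k\|\le4$,
$$\|(1-t)w+tw_k\|^2\le\|w\|^2-t\varepsilon+16t^2=\|w\|^2-\frac{\varepsilon^2}{64}. \tag{3.12}$$

Now let $k_1<\dots<k_\nu$ be exceptional indices in one residue class modulo $J$. Start with $w=w_{k_\nu}$. For $k=k_{\nu-1},\dots,k_1$ in turn, replace $w$ by $(1-t)w+tw_k$. By (3.12), $(\nu-1)\varepsilon^2/64\le4$. This proves the bound $B$.

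*Step 4: proof of (3.6).* The sequence $\{V_k\}$ is nonincreasing. If $k+1$ is not exceptional, then (3.9) gives $V_k\ge(1+(1-\varepsilon)q)V_{k+1}$. Thus
$$V_{N-n}\le\frac R2\,(1+(1-\varepsilon)q)^{-(N-n-1-B)}.$$
Together with (3.10), this yields (3.6) with $c(q,\varepsilon)=n+1+B$. $\square$

**Remark 3.3.** From (2.5) one also gets $\|x_k-x_{k+1}\|\ge q\,d_{k+1}$. The error bound argument of Rockafellar [22] and Luque [15] turns this into the contraction factor $(1+q^2)^{-1/2}$. The proof above gives, in effect, factors arbitrarily close to $(1+q)^{-1}$. For small $q$, this reduces the coefficient of $\ln(A/m)$ from about $2/q^2$ to about $1/q$.

An affine problem in the plane shows that no further reduction is possible.

**Example 3.3.** Let $0<\rho<R$ and $0<\omega<\pi/2$. Put
$$u=(-\cos\omega,\sin\omega),\qquad v=(\sin\omega,\cos\omega),$$
$$\mu=\frac m{\sin\omega},\qquad b=\frac A{\rho\sin\omega},\qquad\gamma=b\tan\omega=\frac A{\rho\cos\omega}.$$
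Let $X\subset\mathbb R^2$ be the convex cone generated by $(1,0)$ and $u$. Let $\theta=0$ and
$$F(t,s)=\big(-bs,\ bt+(\gamma+b\cot\omega)s+\mu\big).$$
The symmetric part of the matrix of $F$ is $\operatorname{diag}(0,\gamma+b\cot\omega)$, so $F$ is monotone.

For $t\ge0$, we have $\phi((t,0),(t',s))=(bt+\mu)s$. By Proposition 2.1(i), $X^*=\mathbb R_+\times\{0\}$. The infimum of $s/d((t',s),X^*)$ over $X\setminus X^*$ is $\sin\omega$. Hence
$$\alpha(t,0)=m+At/\rho .$$
Take $z=(\rho,0)$, $x_1=(R-\rho)u$ and $\lambda_k\equiv\lambda$. Then $\|x_1-z\|\le R$, $\alpha(z)\ge A$ and $\inf\alpha=m$.

Direct computation gives $F(ru)=(\gamma r+m)u+\mu\cos\omega\,v$. Moreover, $\langle v,u\rangle=0$ and $\langle v,\cdot\rangle\ge0$ on $X$. Thus, if $x_k=r_ku$ and
$$r_{k+1}:=\frac{r_k-\lambda m}{1+\lambda\gamma}>0,$$
then $x_{k+1}=r_{k+1}u$ solves (2.4) with $e_k=0$. This recursion gives $r_k+m/\gamma=(R-\rho+m/\gamma)(1+\lambda\gamma)^{1-k}$. Counting the positive $r_k$, we obtain
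$$N\ge\frac{\ln\big(1+\gamma(R-\rho)/m\big)}{\ln(1+\lambda\gamma)}. \tag{3.13}$$

**Corollary 3.2.** *Let $\lambda,R>0$ and $0<m\le A$. Consider the exact method with $\lambda_k\equiv\lambda$. Let $N^*$ be the supremum of $N$ over all monotone MVIs in Hilbert spaces with $\inf\alpha\ge m$, and over all $x_1$ within distance $R$ of a solution of modulus at least $A$. Then*
$$\frac{1+G}9\le N^*\le3(1+G),\qquad\text{where}\quad G=\frac{1+\ln(A/m)}{\ln(1+\lambda A/R)}.$$
*Moreover, for fixed $\lambda$, $R$ and $A$,*
$$\lim_{m\to0^+}\frac{N^*}{\ln(A/m)}=\frac1{\ln(1+\lambda A/R)}.$$
*Both statements remain true if the supremum is restricted to affine variational inequalities on cones in $\mathbb R^2$.*

*Proof.* Put $q=\lambda A/R$. Since $\ln(1+q/2)\ge\frac12\ln(1+q)$, (3.5) gives $N^*\le3+2G$.

In Example 3.3, take $\rho=R/2$ and $\omega=\pi/3$, so that $\gamma=4A/R$. Since $x_1\notin X^*$, (3.13) gives
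$$N^*\ge\max\left\{1,\frac{\ln(1+2A/m)}{\ln(1+4q)}\right\}\ge\max\left\{1,\frac G8\right\}\ge\frac{1+G}9 .$$

By (3.6), the upper limit of $N^*/\ln(A/m)$ is at most $1/\ln(1+(1-\varepsilon)q)$ for every $\varepsilon\in(0,1)$. By (3.13), the lower limit is at least $1/\ln(1+\lambda\gamma)$ for all admissible $\rho$ and $\omega$. It remains to let $\varepsilon\to0$, $\rho\to R$ and $\omega\to0$. $\square$
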